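# How Many Peers Does a Composite Elicitation Mechanism Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hybrid crowd, experts and non-experts observe different kinds of signals, and every agent chooses the format of her report. A *composite* mechanism pays an agent only by comparing her with peers who chose the same format. Han et al. (2021) showed that, for a binary ground truth, one such peer suffices to attach any group of non-experts to the common ground mechanism for experts. We determine how many peers are needed when there are $d$ states.

We first characterize the expected payments that truthful composite mechanisms can offer with $k$ peers. We then show that the common ground mechanism needs exactly $d-1$ peers if the experts' signals satisfy a balance condition, and that no number of peers suffices otherwise. Our main result is that far fewer peers suffice if the expected payments may change slightly. Under the uniform prior, every bounded symmetric proper scoring rule is matched up to $O(\sqrt{d/k^3})$ by an exactly truthful composite mechanism. This rate is optimal for $d^{1/3}\le k\le d/2$, even among approximately truthful mechanisms.

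## 1 Introduction

Peer prediction rewards reports about an unverifiable event by comparing them with one another. Han et al. [7] introduced a version of this problem in which several groups of agents have different signal spaces and group membership is private. Their *Composite Elicitation Mechanism* (CEM) runs a separate mechanism inside each group. It then adjusts the payments so that nobody gains by posing as a member of another group. The design is modular: each group is paid without reading the reports of any other group, and a new group can be added without changing the existing payments.

CEM is defined for two states. A third state creates a new difficulty.

**Example 1 (Three kinds of weather).** Tomorrow will be sunny, rainy or snowy. Experts report three probabilities, while non-experts say yes or no to taking an umbrella. To stop agents from switching formats, the answer "yes" must earn, in each of the three states, as much as the expert report with the same posterior. With one yes/no peer, the designer has only two payments with which to meet these three constraints.

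More peers give the designer more freedom, which leads to our question.

> **How many peers of her own type must an agent be compared with, so that the groups of a hybrid crowd can be composed truthfully?**

Two ideas come to mind. The first is to score every agent against an expert, as the second mechanism of [7] does. This gives up modularity. The second is to estimate the state from many peers and apply a scoring rule to the estimate. However, the sample size needed for estimation is unbounded as signals become weak, and some groups cannot distinguish certain states at all. Our bounds on the number of peers do not depend on signal quality.

### 1.1 Our Contributions

**Conceptually,** we describe a composite mechanism by its *pay scale*, which is an agent's expected payment as a function of her posterior. A pay scale is *$k$-composable* if $k$ peers suffice to offer it truthfully to every group.

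**Technically,** we prove three theorems.

1. **A characterization (Section 4).** A pay scale is $k$-composable exactly when its scores are polynomials of degree at most $k$ in the ratio of posterior to prior.
2. **A dichotomy for CEM (Section 5).** The experts' payment in CEM needs either $d-1$ peers or infinitely many, and we give the exact criterion. For $d\ge3$, the one-peer design fails for almost every yes/no group.
3. **The optimal approximation (Section 6).** Under the uniform prior and for small $\delta$, it takes $\Theta(\min\{d,(d/\delta^2)^{1/3}\})$ peers to match every bounded symmetric scoring rule within $\delta$ while keeping exact truthfulness.

### 1.2 Related Work and Discussions

**Heterogeneous agents.** Peer prediction began with Miller et al. [11]. Heterogeneity and expertise are studied in [1, 10]. The closest work is [7], which treats $d=2$ and $k=1$. Our Lemma 1 is the multi-state form of its tangency argument. The common ground mechanism is due to Kong and Schoenebeck [9]. It elicits posteriors on any number of states when the peers' likelihood matrix has full rank (see [17]). The coarse groups that we consider need not have full rank.

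**Agreement and replication.** Kamble et al. [8] proposed the square root agreement rule for homogeneous crowds. It reappears here as a one-peer composite mechanism. Robertson [12] pays Pearson and Shannon information about the state by replicating one worker a random, unbounded number of times. Aznag et al. [2] show that, for an unknown joint distribution, no nontrivial mutual information derived from a scoring rule has a fixed-sample unbiased estimator. The link between sample counts and polynomial degree appears there and in multi-observation elicitation [4]. In our setting the distributions are known, the number of peers is fixed, and the constraint comes from the agent's choice of format.

**Approximation theory.** We use the Jackson kernel [5], the variational formula for a sum of largest entries [13], and the alternating sums of barycentric interpolation [3]. Lower bounds by moment matching are standard in estimation [16]. A cube root arising from a bound on the sum of the entries is familiar from the conjugate gradient method [15]. The additional difficulty here is that truthfulness requires the approximation to be *convex* on the whole simplex.

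## 2 Preliminaries

Let $\Delta$ be the set of strictly positive probability vectors on $[d]=\{1,\dots,d\}$. For $w\in\mathbb R^d$, let
$$\mathcal P_k(w)=\operatorname{span}\{\mathbf 1,w,\dots,w^k\},$$
where powers are taken entrywise.

A vector $u\in\mathbb R^d$ is a **tangent** of a convex function $V:\Delta\to\mathbb R$ at $p$ if $\langle q,u\rangle\le V(q)$ for all $q\in\Delta$, with equality at $q=p$. A proper scoring rule with expected score $V$ is a choice of one tangent at each point [6, 14]. If $V$ is differentiable, its tangent $u_p$ at $p$ is unique and continuous in $p$.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Our Model

**Ground Truth.** The state $Y\in[d]$ has prior $P\in\Delta$. For $p\in\Delta$, write $\ell_p(y)=p(y)/P(y)$.

**Private Signals.** Signals are independent given $Y$.

- **Experts** observe their posterior $q\in\Theta^0=\Delta$. Its law $\mu$ has mean $P$ and gives positive mass to every nonempty open subset of $\Delta$. Given $Y=y$, its law is $\mu_y(dq)=\ell_q(y)\mu(dq)$.
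- **Group $l$ non-experts** observe a signal $s$ in a finite set $\Theta^l$, with probability $f^l_y(s)>0$ given $Y=y$.

The signal spaces are disjoint, and $p(s)$ denotes the posterior after signal $s$. As in [7], the distributions are known, and every non-expert posterior is also an expert posterior. We make no stochastic relevance assumption. The group sizes are unknown, but each is at least $k+1$.

**Composite Mechanisms.** An agent may report any signal of any group. A **$k$-peer composite mechanism** ($k\ge1$) pays a report $s\in\Theta^l$ the amount $R^l(s;s_1,\dots,s_k)$. Here $s_1,\dots,s_k$ are the reports of $k$ distinct other agents, drawn at random from those who reported in $\Theta^l$. For each $s$, the payment is bounded and measurable in the peers' reports. CEM has this form with $k=1$.

**Truthfulness.** Suppose that the other agents are truthful, and let $u_s(y)$ be the expected payment for report $s$ given $Y=y$. An agent with posterior $p$ then expects $\langle p,u_s\rangle$ from reporting $s$. The mechanism is **truthful** if
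$$\langle p(s),u_s\rangle\ge\langle p(s),u_{s'}\rangle\qquad\text{for all signals } s,s'.$$
Following [7], it is **strictly posterior truthful** if, in addition, the inequality is strict whenever $p(s)\ne p(s')$. Its **pay scale** is $V(q)=\langle q,u_q\rangle$ for $q\in\Delta$.

**Definition 1 (Composability).** A convex function $V:\Delta\to\mathbb R$ is **$k$-composable** if, for every finite list of non-expert groups, some truthful $k$-peer composite mechanism has pay scale $V$.

## 4 Composable Pay Scales

**Theorem 1 (Characterization).** *For a convex function $V$, the following are equivalent.*

- *(a) $V$ is $k$-composable.*
- *(b) The requirement of Definition 1 holds for every single group with two signals.*
- *(c) At every $p\in\Delta$, the function $V$ has a tangent in $\mathcal P_k(\ell_p)$.*

*If $V$ is strictly convex, the resulting mechanisms are strictly posterior truthful.*

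**Proof Sketch.** Truthfulness forces $u_s$ to be a tangent at $p(s)$. In a two-signal group, $u_s$ is a polynomial of degree at most $k$ in the likelihood of $s$. Conversely, let $\sum_jc_j\ell_{p(s)}^j$ be a tangent at $p(s)$, and let $\pi_s$ be the prior probability of the non-expert signal $s$. This tangent is implemented by the agreement payment
$$R^l(s;s_1,\dots,s_k)=c_0+\sum_{j=1}^k \frac{c_j}{\pi_s^{\,j}}\,\mathbb 1[s_1=\dots=s_j=s].\tag{1}$$
Appendix A contains the full proof and that of the following corollary.

Let $M_j(p)=\sum_yP(y)\ell_p(y)^j$.

**Corollary 1.** *Let $V$ be convex and differentiable.*

1. *For $k\ge d-1$, $V$ is $k$-composable if and only if it **respects ties**, meaning that $\ell_p(y)=\ell_p(y')$ implies $u_p(y)=u_p(y')$.*
2. *For $k\le d-2$, $V$ is $k$-composable if and only if it is constant along every $C^1$ curve in $\Delta$ on which $M_2,\dots,M_{k+1}$ are constant.*

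Thus, with one peer and at least three states, pay can locally depend only on the $\chi^2$-divergence $M_2-1$ of the posterior from the prior.

**Example 2.** The strictly convex function $\sqrt{M_2}$ has tangent $\ell_p/\sqrt{M_2(p)}$, so it is $1$-composable for every $d$. In this case (1) is the square root agreement rule [8].

The divergence $D_{KL}(p\|P)$ has tangent $\log\ell_p$. By Rolle's theorem, the logarithm agrees with a polynomial of degree at most $k$ at no more than $k+1$ points. So this pay scale needs exactly $d-1$ peers.

## 5 Composing the Common Ground Mechanism

CEM pays experts by the extended common ground mechanism (ECGM). With $d$ states, an expert who reports $p$ and whose peer reports $q$ receives
$$\log\sum_y\frac{p(y)q(y)}{P(y)}=\log\langle\ell_p,q\rangle .$$
Denote the resulting pay scale by $V_\mu$.

**Definition 2.** The law $\mu$ is **balanced** if, for all $y\ne y'$,
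$$\mathbb E_\mu\big[\ell_q(y)-\ell_q(y')\ \big|\ (q(z))_{z\ne y,y'}\big]=0 .$$

**Theorem 2 (Dichotomy for ECGM).** *For every prior $P$ and every law $\mu$:*

1. *If $k\le d-2$, then for Lebesgue-almost every two-signal group, no truthful $k$-peer composite mechanism pays the experts by ECGM.*
2. *If $k\ge d-1$, then $V_\mu$ is $k$-composable if and only if $\mu$ is balanced.*

For $d=2$ every law is balanced and one peer suffices, in agreement with [7]. For general $d$, exchangeable laws are balanced. So are Dirichlet laws, because $q(y)/(q(y)+q(y'))$ is then independent of the other coordinates and has mean $P(y)/(P(y)+P(y'))$.

Balance is nevertheless restrictive. It forces the off-diagonal entries of $\mathbb E_\mu[\ell_q\ell_q^\top]$ to be equal, so experts must confuse all pairs of states equally in this sense.

**Proof Sketch.** We expand the tangent of $V_\mu$ around the prior. A linear constraint on the tangents becomes a constraint on moments of $\mu$ of every order. For $k\le d-2$, this constraint is incompatible with $\mu$ having mass near a vertex of the simplex. For $k\ge d-1$, it is equivalent to balance. The full proof is in Appendix B.

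## 6 Composite Mechanisms with Few Peers

In this section the prior is uniform, so $\mathcal P_k(\ell_p)=\mathcal P_k(p)$. Call a convex function $V$ **neutral** if it is invariant under permutations of the states and has a tangent in $[0,1]^d$ at every point. This covers the expected score of every symmetric proper scoring rule with values in $[0,1]$.

One example is $T_j(p)$, the sum of the $j$ largest entries of $p$. It is the value of naming $j$ states and winning one unit if the truth is among them.

Every neutral $V$ is $(d-1)$-composable. To see this, average a tangent at $p$ over the permutations that fix $p$, and interpolate. Our main theorem describes what is possible with fewer peers.

**Theorem 3 (Optimal approximation).**

1. *Let $1\le k\le d$. For every neutral $V$ there is a strictly convex, $k$-composable $W$ with*
$$\sup_{p\in\Delta}|W(p)-V(p)|\le C\sqrt{d/k^3}.$$
2. *Let $1\le k\le d-2$. There are an index $j$ and a two-signal group with the following property. Suppose that, in a $k$-peer composite mechanism, no agent gains more than $\delta$ by misreporting and the pay scale is everywhere within $\delta$ of $T_j$. Then*
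$$\delta\ge c\,\frac{d-k-1}{d}\,\min\Big\{1,\sqrt{d/k^3}\Big\}.$$

For $d\ge3$ and $k\le d/2$, the factor $(d-k-1)/d$ is at least $1/4$. Hence, for $\delta$ below an absolute constant, the worst-case number of peers needed for accuracy $\delta$ is $\Theta(\min\{d,(d/\delta^2)^{1/3}\})$. Exact truthfulness costs only a constant factor more peers than approximate truthfulness.

**Example 3.** Let $\mu$ be exchangeable, with $D=D_{KL}(\mu_1\|\mu_2)<\infty$. The ECGM score of report $p$ in state $y$ is
$$D_{KL}(\mu_1\|\mu)-D_{KL}\Big(\mu_y\,\Big\|\sum_zp(z)\mu_z\Big).$$
By convexity, all these scores lie in an interval of length $D$. So ECGM needs $d-1$ peers, but a strictly posterior truthful mechanism with $k\le d$ peers matches its pay scale within $CD\sqrt{d/k^3}$.

**Proof Sketch.** Every neutral function is a supremum of nonnegative combinations of the $T_j$, and
$$T_j(p)=1+\min_{a\in[0,1]}\Big[(j-d)a+\sum_y(a-p(y))_+\Big].\tag{2}$$
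We first replace $(a-x)_+$ by a function $\phi_a(x)$ that is still jointly convex and extends holomorphically in $x$ to a half-plane. The sum $\sum_y\phi_a(p(y))$ is then a contour integral of the logarithmic derivative of $\prod_y(1+vp(y))$. Truncating this product at degree $k+1$ makes the sum composable. The truncation error is exponentially small together with two derivatives, so a small quadratic term restores convexity.

For the lower bound, we construct two beliefs with different values of $T_j$ that predict the same distribution of $k$ peer reports. The full proofs are in Appendices C and D.

## 7 Conclusions and Future Work

Composing ECGM with one peer is possible only for two states. With more states, the designer can use more peers or adjust the pay scale, and Theorem 3 gives the optimal trade-off for neutral rules.

We do not know the optimal rate for non-uniform priors, or when $d-k=o(d)$. As in [7], truthfulness here is an equilibrium notion, and other equilibria may exist. Finally, the payments (1) can be large for rare signals, so the trade-off under a cap on realized payments is also open.

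## Appendix A. Proof of the Characterization

**Lemma 1.** *A composite mechanism is truthful with pay scale $V$ if and only if $V$ is convex and $u_s$ is a tangent of $V$ at $p(s)$ for every signal $s$. If $V$ is also strictly convex, the mechanism is strictly posterior truthful.*

*Proof.* Suppose that the mechanism is truthful. The experts' constraints give $V(q)=\max_s\langle q,u_s\rangle$, so $V$ is convex and $\langle q,u_s\rangle\le V(q)$. An agent with signal $s$ can submit the expert report $p(s)$, so $\langle p(s),u_s\rangle\ge V(p(s))$. Hence $u_s$ is a tangent at $p(s)$.

The converse follows from the definition of a tangent. Strictness holds because a tangent touches a strictly convex function at only one point. ∎

### A.1 Proof of Theorem 1

Clearly (a) implies (b).

Assume (b) and fix $p\in\Delta$. Consider the two-signal group in which signal $s$ has probability $f_y(s)=\gamma\ell_p(y)\in(0,1)$, where $\gamma=\min_yP(y)$. Then $p(s)=p$. In state $y$, each profile of peer reports has probability $f_y(s)^i(1-f_y(s))^{k-i}$ for some $i$. Therefore $u_s\in\mathcal P_k(\ell_p)$, and Lemma 1 gives (c).

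Assume (c), and choose a tangent in $\mathcal P_k(\ell_p)$ at each $p$. For a non-expert signal $s$ we have $\ell_{p(s)}(y)=f^l_y(s)/\pi_s$. So the conditional expectation of (1) is the chosen tangent.

For the experts, the matrix $Q=\int\ell_q\ell_q^\top d\mu$ is positive definite because $\mu$ has full support. If the chosen tangent at the reported posterior is $u$, pay $\ell_{q_1}^\top Q^{-1}u$, where $q_1$ is the first peer's report. The conditional expectation of this payment in state $y$ is $u(y)$. Lemma 1 now gives (a) and the last assertion of the theorem. ∎

### A.2 Proof of Corollary 1

Condition (c) implies that $V$ respects ties. Conversely, if $V$ respects ties, then Lagrange interpolation gives $u_p\in\mathcal P_k(\ell_p)$ whenever $\ell_p$ has at most $k+1$ distinct entries. This proves part 1.

For part 2, consider a direction $h$ with $\langle h,\mathbf 1\rangle=0$. The derivative of $V$ in this direction is $\langle h,u_p\rangle$, and that of $M_{j+1}$ is $(j+1)\langle h,\ell_p^j\rangle$. So (c) implies that $V$ is constant on the stated curves.

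Conversely, suppose that $V$ is constant on these curves, and let $\ell_p$ have at least $k+1$ distinct entries. Then $\mathbf 1,\ell_p,\dots,\ell_p^k$ are linearly independent. By the implicit function theorem, every $h\perp\mathcal P_k(\ell_p)$ is the velocity at $p$ of such a curve. Hence $u_p\in\mathcal P_k(\ell_p)$.

Since $d-1\ge k+1$, this covers all points whose only tie is $\ell_p(y)=\ell_p(y')$. These points are dense among the points with that tie. By continuity of $u_p$, the function $V$ respects ties everywhere. Interpolation now gives (c) at the remaining points. ∎

## Appendix B. Proof of the Dichotomy for ECGM

The score vector of an ECGM report $p$ is
$$u_p=\int\ell_q\,\log\langle\ell_p,q\rangle\,d\mu(q).$$
For $p'\ne p$, the difference $\langle p,u_p-u_{p'}\rangle$ is the KL-divergence between the distinct probability measures $\langle\ell_p,q\rangle\mu(dq)$ and $\langle\ell_{p'},q\rangle\mu(dq)$. Thus $V_\mu$ is strictly convex with tangent $u_p$.

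The quantity $\langle\ell_p,q\rangle$ lies between the smallest and largest entries of $\ell_p$. Hence $u_p$ is real analytic in $p$, and it is the unique tangent at $p$.

For $w\in\mathbb R^d$ and small $t$, define $p_t\in\Delta$ by
$$\ell_{p_t}=\frac{\mathbf 1+tw}{1+t\langle P,w\rangle}.$$

**Lemma 2.** *Let $U$ be a subspace of $\mathbb R^d$ that contains $\mathbf 1$. If $u_{p_t}\in U$ for all small $t\neq0$, then $\int h(\langle w,q\rangle)\,\ell_q\,d\mu\in U$ for every continuous $h:\mathbb R\to\mathbb R$.*

*Proof.* Since $\int\ell_q\,d\mu=\mathbf 1$, we have
$$u_{p_t}+\log(1+t\langle P,w\rangle)\,\mathbf 1=\sum_{n\ge1}\frac{(-1)^{n-1}t^n}{n}\int\langle w,q\rangle^n\,\ell_q\,d\mu .$$
Every coefficient of this series lies in $U$, so the claim holds for polynomials $h$. The Weierstrass theorem extends it to continuous $h$. ∎

**Proof of Theorem 2, part 1.** Suppose that $u_p\in\mathcal P_k(\ell_p)$ on a set of positive measure. By analyticity, the minors of order $k+2$ of the matrix $(\mathbf 1,\ell_p,\dots,\ell_p^k,u_p)$ vanish on all of $\Delta$. So $u_p\in\mathcal P_k(\ell_p)$ whenever $\ell_p$ has distinct entries.

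Take $w_1>\dots>w_d$. Then $\mathcal P_k(\ell_{p_t})=\mathcal P_k(w)$ for $t\neq0$, and Lemma 2 applies with $U=\mathcal P_k(w)$. Let $h_n(z)=(z-w_1+1/n)_+$. The measures $h_n(\langle w,q\rangle)\mu(dq)$ are nonzero by full support. After normalization, they converge to the point mass at $(1,0,\dots,0)$.

It follows that $(1,0,\dots,0)\in\mathcal P_k(w)$. This gives a nonzero polynomial of degree at most $d-2$ with $d-1$ roots, a contradiction.

Thus $u_p\notin\mathcal P_k(\ell_p)$ for almost every $p$. A two-signal group is described by $(f_y(s))_y\in(0,1)^d$, and the map from this vector to $p(s)$ pulls null sets back to null sets. For every such group, the report $s$ has its score vector in $\mathcal P_k(\ell_{p(s)})$, as in Appendix A.1. Lemma 1 completes the proof. ∎

**Proof of Theorem 2, part 2.** By Corollary 1, we must show that $V_\mu$ respects ties if and only if $\mu$ is balanced. Fix $y\ne y'$, and let $q_-$ denote the remaining coordinates of $q$.

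If $\ell_p(y)=\ell_p(y')$, then $\langle\ell_p,q\rangle$ is a function of $q_-$. Balance then gives $u_p(y)=u_p(y')$.

Conversely, suppose that $V_\mu$ respects ties. Apply Lemma 2 with $U=\{u:u(y)=u(y')\}$, with any $w$ such that $w_y=w_{y'}=0$, and with $h=\cos$ and $h=\sin$. It shows that the image of the signed measure $(\ell_q(y)-\ell_q(y'))\mu(dq)$ under $q\mapsto q_-$ has zero Fourier transform. So this image is zero, which is the balance condition. ∎

## Appendix C. Proof of the Upper Bound in Theorem 3

Let $\varepsilon=\sqrt{d/k^3}$, and note that $\varepsilon\ge1/k$. The function $\|p\|_2^2$ is strictly convex, $1$-composable and within $1$ of every neutral function. We may therefore assume that $d\le k^3$ and that $k$ exceeds a large absolute constant. Set
$$\tau=100/k,\qquad m=k/10,\qquad b=9\tau/m^2=\Theta(k^{-3}).$$

### C.1 A Jointly Convex Smoothing

**Lemma 3.** *There is a $C^1$ function $\phi_a(x)$ on $[0,1]^2$ with the following properties.*

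1. *It is jointly convex in $(x,a)$.*
2. $|\phi_a(x)-(a-x)_+|\le C\big(x/k+\sqrt{x/k^3}+k^{-3}\big)$.
3. *It extends holomorphically in $x$ to the half-plane $\operatorname{Re}x>-\tau$. On this half-plane it is $C^2$ in $a$, and $|\partial_a^i\phi_a(x)|\le Ck^32^k$ for $i=0,1,2$.*

*Proof.* Let $\zeta$ have the Jackson density
$$\rho(\beta)=\frac{3m}{2\pi}\Big(\frac{\sin m\beta}{m\beta}\Big)^4 .$$
Then $\mathbb E\zeta^2\le C/k^2$, and for $\beta>0$,
$$\rho(\beta)\le\frac{(m\beta)^{-3}}{2\beta},\qquad \Pr[\zeta>\beta]\le\frac{(m\beta)^{-3}}6.\tag{3}$$

Define $\alpha=\alpha(x)>0$ by $\tau\sinh^2\alpha=x+b$. As $x$ ranges over $[0,1]$, $\alpha$ ranges over an interval $[\alpha_0,\alpha_1]$. As $k\to\infty$, we have $m\alpha_0\to3$ and $e^{2\alpha_1}=\Theta(k)$. Put
$$X=\tau\sinh^2(\alpha(x)+\zeta)-b,\qquad G(\alpha)=\int e^{-2|\alpha+\beta|}\rho(\beta)\,d\beta,\qquad \lambda=\mathbb E\big[|\sinh2\zeta|;\,|\zeta|\le2\alpha_1\big].$$
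By (3),
$$\lambda\le C\,\mathbb E|\zeta|+e^{4\alpha_1}\Pr[|\zeta|>1]\le C/k .$$
We define
$$\phi_a(x)=\mathbb E(a-X)_++4\tau\lambda\big(G(\alpha(x))-G(0)\big).$$
The second term will compensate for the curvature of $X$ as a function of $x$.

**Convexity.** For any $C^2$ function $H$, the chain rule gives
$$\frac{d^2}{dx^2}H(\alpha(x))=\frac{H''(\alpha)-2\coth(2\alpha)H'(\alpha)}{\tau^2\sinh^22\alpha}.\tag{4}$$
In particular, for fixed $\zeta$,
$$X_{xx}=-\frac{2\sinh2\zeta}{\tau\sinh^32\alpha}.\tag{5}$$

Write $\theta=(m\alpha)^{-3}$. The function $\theta e^{2\alpha}$ is log-convex in $\alpha$. As $k\to\infty$, its value at $\alpha_0$ tends to $1/27$ and its value at $\alpha_1$ tends to $0$. So $\theta\le e^{-2\alpha}/10$ on $[\alpha_0,\alpha_1]$.

We have $-G'(\alpha)=2\,\mathbb E[\operatorname{sgn}(\alpha+\zeta)e^{-2|\alpha+\zeta|}]$. Discarding the positive contribution of $\zeta>0$ and using (3), we get
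$$-G'(\alpha)\ge2e^{-2\alpha}\Big(\frac12-\frac\theta6\Big)-\frac\theta3\ge0.9\,e^{-2\alpha}.$$
Since $\coth2\alpha\ge1/(2\alpha)$, we also have
$$G''(\alpha)=4G(\alpha)-4\rho(\alpha)\ge-0.4\,e^{-2\alpha}\coth2\alpha .$$
Now (4) and the inequality $e^{-2\alpha}\cosh2\alpha\ge1/2$ give
$$\frac{d^2}{dx^2}G(\alpha(x))\ge\frac1{2\tau^2\sinh^32\alpha}.\tag{6}$$

If $|\zeta|>2\alpha_1$, then $X>1$, so $(a-X)_+$ vanishes on $[0,1]^2$. Otherwise, let $\gamma(x)=4\tau|\sinh2\zeta|\,G(\alpha(x))$. By (5) and (6), both $\gamma$ and $\gamma-X$ are convex in $x$. Hence
$$(a-X)_++\gamma=\max\{a-X+\gamma,\ \gamma\}$$
is jointly convex. Integrating over $|\zeta|\le2\alpha_1$ proves property 1.

**Accuracy.** The addition formula for $\cosh$ gives
$$X-x=\Big(x+b+\frac\tau2\Big)(\cosh2\zeta-1)+\sqrt{(x+b)(x+b+\tau)}\,\sinh2\zeta .$$
Since $\mathbb E\zeta^2\le C/k^2$, it follows that
$$\mathbb E\big[|X-x|;\,|\zeta|\le1\big]\le C\big(x/k+\sqrt{x/k^3}+k^{-3}\big).$$
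The event $|\zeta|>1$ has probability at most $Ck^{-3}$, and both $(a-X)_+$ and $(a-x)_+$ lie in $[0,2]$. Finally, $G$ is $2$-Lipschitz, so the second term of $\phi_a(x)$ has absolute value at most
$$8\tau\lambda\alpha(x)\le8\lambda\sqrt{\tau(x+b)}\le C\big(\sqrt{x/k^3}+k^{-3}\big).$$
This proves property 2.

**Extension.** We can write $\phi_a(x)=\Phi_a(\alpha(x))$, where
$$\Phi_a(z)=\int g_a(\beta)\rho(\beta-z)\,d\beta,\qquad g_a(\beta)=(a+b-\tau\sinh^2\beta)_++4\tau\lambda\big(e^{-2|\beta|}-G(0)\big).$$
The function $g_a$ is even and bounded by $2$. For complex $z$ we have $|\sin z/z|\le e^{|\operatorname{Im}z|}\min\{1,1/|z|\}$. So $\Phi_a$ is even and entire. Since $e^{2\pi m}\le2^k$, on the strip $|\operatorname{Im}z|\le\pi/2$ we obtain
$$|\rho(\beta-z)|\le m2^k,\qquad\int|\rho(\beta-z)|\,d\beta\le2\cdot2^k .$$
Moreover,
$$\partial_a\Phi_a(z)=\int_{-\alpha(a)}^{\alpha(a)}\rho(\beta-z)\,d\beta,\qquad \alpha'(a)\le\frac1{2\sqrt{b\tau}}\le Ck^2 .$$
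Thus $|\partial_a^i\Phi_a|\le Ck^32^k$ on the strip for $i=0,1,2$.

An even entire function of $z$ is an entire function of $z^2$. For $w\notin(-\infty,-1]$, the function $(\operatorname{arcsinh}\sqrt w)^2$ is holomorphic and $|\operatorname{Im}\operatorname{arcsinh}\sqrt w|<\pi/2$. Taking $w=(x+b)/\tau$ proves property 3. ∎

### C.2 Truncation

For $x\in\mathbb C^d$, let
$$F(v)=\prod_y(1+vx_y)=\sum_je_j(x)v^j,\qquad F_*(v)=\sum_{j\le k+1}e_j(x)v^j,\qquad \mathcal D(v,x)=\frac{F_*'(v)}{F_*(v)}-\frac{F'(v)}{F(v)} .$$
Here $e_j$ is the $j$th elementary symmetric polynomial. Let $\Gamma$ be the circle with diameter $[0,2/\tau]$.

**Lemma 4.** *Let $v\in\Gamma$ and $p\in\Delta$. Then $F(v)$ and $F_*(v)$ are nonzero whenever $\|x-p\|_1\le\tau/4$. At $x=p$, the function $\mathcal D$ and its partial derivatives in $x$ of order at most two are bounded by $k^29^{-k}$.*

*Proof.* Let $x$ be complex with $\|x-p\|_1\le\tau/4$, so that $\|x\|_1\le2$. Since $\operatorname{Re}v\ge0$ and $|v|\le2/\tau$,
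$$|1+vx_y|\ge1-|v|\,|x_y-p(y)|\ge\tfrac12 .$$
Consequently $|F|\ge1-|v|\,\|x-p\|_1\ge1/2$ and $|F'/F|\le4$.

We have $|e_j(x)|\le2^j/j!$. For $j\ge k$,
$$\frac{(2|v|)^j}{j!}\le\Big(\frac{ek}{25j}\Big)^j\le9^{-j}.$$
So the tail $H=F-F_*$ satisfies $|H|,|H'|\le9^{-k}$. Therefore $|F_*|\ge1/4$, and
$$|\mathcal D|=\Big|\frac{HF'/F-H'}{F_*}\Big|\le20\cdot9^{-k}.$$
Cauchy's estimates on discs of radius $\tau/8$ in at most two coordinates finish the proof. ∎

### C.3 Proof of Theorem 3, Part 1

**Step 1: a composable sum.** The function $\phi_a$ is bounded and holomorphic on $\operatorname{Re}z>-\tau$. For $x\ge0$, Cauchy's formula along the line $\operatorname{Re}z=-\tau/2$, oriented downwards, gives
$$\phi_a(x)-\phi_a(0)=\frac1{2\pi i}\int\phi_a(z)\frac{x\,dz}{z(z-x)}=\frac1{2\pi i}\int_\Gamma\phi_a(-1/v)\frac{x\,dv}{1+vx}.$$
In the last expression we substituted $z=-1/v$ and gave $\Gamma$ the induced orientation. Define
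$$\mathcal E(p,a)=\operatorname{Re}\frac1{2\pi i}\int_\Gamma\phi_a(-1/v)\,\mathcal D(v,p)\,dv .$$
Summing Cauchy's formula over the entries of $p$ yields
$$\sum_y\phi_a(p(y))+\mathcal E(p,a)=d\,\phi_a(0)+\operatorname{Re}\frac1{2\pi i}\int_\Gamma\phi_a(-1/v)\frac{F_*'(v)}{F_*(v)}\,dv.\tag{7}$$
This identity holds in a neighborhood of $\Delta$ in $\mathbb R^d$. Its right side is a differentiable function of $e_1,\dots,e_{k+1}$. Since
$$\frac{\partial e_j}{\partial x_y}=\sum_{i=0}^{j-1}(-x_y)^i\,e_{j-1-i},$$
the gradient of (7) in $p$ belongs to $\mathcal P_k(p)$.

**Step 2: convexity.** The circle $\Gamma$ has length at most $k$. By Lemmas 3 and 4, $\mathcal E$ and its partial derivatives in $(p,a)$ of order at most two are bounded by $Ck^6(2/9)^k\le4^{-k}$. Its Hessian therefore has operator norm at most $(k^3+1)4^{-k}\le\varepsilon$. It follows that
$$\Psi_j(p,a)=1+(j-d)a+\sum_y\phi_a(p(y))+\mathcal E(p,a)+\varepsilon\big(\|p\|_2^2+a^2\big)$$
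is jointly convex on $\Delta\times[0,1]$. By Step 1, $\nabla_p\Psi_j(p,a)\in\mathcal P_k(p)$.

**Step 3: approximating $T_j$.** Let $W_j(p)=\min_{a\in[0,1]}\Psi_j(p,a)$, which is convex. By (2), Lemma 3 and the inequality $\sum_y\sqrt{p(y)}\le\sqrt d$,
$$|W_j-T_j|\le C\big(1/k+\varepsilon+\varepsilon^2\big)\le C\varepsilon .$$
Let $a^*$ attain the minimum at $p$. Then $\partial_a\Psi_j(p,a^*)(a-a^*)\ge0$ for all $a\in[0,1]$. Joint convexity gives
$$W_j(q)\ge W_j(p)+\langle\nabla_p\Psi_j(p,a^*),\,q-p\rangle\qquad\text{for all }q\in\Delta .$$
Adding a suitable multiple of $\mathbf 1$ to this gradient produces a tangent of $W_j$ at $p$ that lies in $\mathcal P_k(p)$.

**Step 4: all neutral functions.** Let $\mathcal U$ be the set of all tangents of $V$ that lie in $[0,1]^d$. This set is closed under permutations. For $u\in\mathcal U$, sort its entries as $u_{(1)}\ge\dots\ge u_{(d)}$, put $u_{(d+1)}=0$, and let $c_j(u)=u_{(j)}-u_{(j+1)}$. These coefficients are nonnegative and sum to at most $1$. By the rearrangement inequality,
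$$V(p)=\sup_{u\in\mathcal U}\sum_jc_j(u)T_j(p).$$
Restricting the supremum to a finite $\varepsilon$-net $\mathcal U_0\subseteq\mathcal U$ in the maximum norm changes it by at most $\varepsilon$. Set
$$W(p)=\varepsilon\|p\|_2^2+\max_{u\in\mathcal U_0}\sum_jc_j(u)W_j(p).$$
Then $W$ is strictly convex and $|W-V|\le C\varepsilon$. Condition (c) of Theorem 1 is preserved by nonnegative combinations and finite maxima, so $W$ is $k$-composable. ∎

## Appendix D. Proof of the Lower Bound in Theorem 3

**Lemma 5.** *Let $r=d-k-1\ge1$. There are $p,p'\in\Delta$ and an index $j$ such that $p'-p\perp\mathcal P_k(p)$ and*
$$T_j(p)-T_j(p')\ge c\,\frac rd\min\Big\{1,\sqrt{d/k^3}\Big\}.$$

*Proof.* **Nodes.** Let $z_i=\sin^2(\pi i/2k)$ for $0\le i\le k$. Put $J=\lfloor\frac12\sqrt{k^3/d}\rfloor<k/2$ and $L=J+1$, and define
$$h=z_{J+1}-z_J,\qquad z_*=z_J+h/2,\qquad a=z_J+h/4 .$$
For $i\ne J$,
$$|z_i-z_J|=\sin\frac{\pi|i-J|}{2k}\,\sin\frac{\pi(i+J)}{2k}=\Theta\Big(\frac{|i-J|(i+J)}{k^2}\Big).\tag{8}$$
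Hence $h=\Theta(L/k^2)$ and $a\le CL^2/k^2$. For $i\neq J$ we also have $|z_i-z_*|\ge|z_i-z_J|/2$ and $i+J\ge\max\{|i-J|,L/2\}$. Therefore
$$\sum_{i=0}^k|z_i-z_*|^{-2}\le C/h^2,\qquad\sum_{i=0}^k|z_i-z_*|^{-1}\le Ck^2.\tag{9}$$

**Weights.** Let $\omega_0=\omega_k=1/2$, and let $\omega_i=1$ otherwise. Discrete orthogonality of cosines gives $\sum_i(-1)^i\omega_i\,g(z_i)=0$ for every polynomial $g$ of degree less than $k$. Define
$$\sigma_i=\frac{(-1)^{i-J}\omega_i}{z_*-z_i}\quad(0\le i\le k),\qquad\sigma_*=-\sum_{i=0}^k\sigma_i,\qquad I=\{0,\dots,k,*\}.$$
Applying the orthogonality relation to $(g(z)-g(z_*))/(z_*-z)$ shows that
$$\sum_{i\in I}\sigma_i\,g(z_i)=0\qquad\text{whenever }\deg g\le k.\tag{10}$$

Consider the sums $\Sigma_-=\sigma_J+\dots+\sigma_0$ and $\Sigma_+=\sigma_{J+1}+\dots+\sigma_k$. Each starts with a positive term and alternates in sign with decreasing magnitudes. So both lie in $[0,2/h]$, and $|\sigma_*|\le4/h$.

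If $J=0$, then $\Sigma_-=1/h$. If $J\ge1$, then $z_J-z_{J-1}\ge h/3$, by (8) and because $\sin t/t$ decreases on $(0,\pi)$. In both cases,
$$\Sigma_-\ge\frac2h-\frac6{5h}=\frac4{5h}.\tag{11}$$

We have $|z_i-a|\ge|z_i-z_*|/2$ for $0\le i\le k$, and $z_*-a=h/4$. So (9) gives, for an absolute constant $C_1$,
$$\sum_{i\in I}\frac{|\sigma_i|}{|z_i-a|}\le\frac{C_1}{h^2},\qquad\sum_{i\in I}|\sigma_i|\le Ck^2 .$$

**Beliefs.** Let
$$\eta=\frac{rh^2}{2C_1},\qquad n_i=\Big\lceil\frac{\eta|\sigma_i|}{|z_i-a|}\Big\rceil\quad(i\in I).$$
Then $\sum_in_i\le k+2+\lfloor r/2\rfloor\le d$. Increase $n_0$ until the sum equals $d$.

Let $x\in\mathbb R^d$ have $n_i$ entries equal to $z_i+2a$ for each $i\in I$. Obtain $x'$ by adding $\eta\sigma_i/n_i$ to each of these entries. Such an entry moves by at most $|z_i-a|$, so it stays positive and does not cross the level $3a$.

By (10), $x'-x\perp\mathcal P_k(x)$. In particular, $x$ and $x'$ have the same sum $N$. Using $z_0=0$, we get
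$$N\le3ad+\sum_{i\in I\setminus\{0\}}n_i|z_i-a|\le3ad+k+1+\eta\sum_{i\in I}|\sigma_i|\le C\Big(k+\frac{dL^2}{k^2}\Big)\le\frac{CdL^2}{k^2}.$$
The last step uses $k^3\le4dL^2$.

Put $p=x/N$ and $p'=x'/N$, and let $j$ be the number of entries of $x$ above $3a$. These positions hold the $j$ largest entries of both vectors. By (11),
$$T_j(p)-T_j(p')=\frac{\eta\Sigma_-}N\ge\frac{c\,rhk^2}{dL^2}\ge\frac{c\,r}{dL}.$$
The lemma follows because $L\le2\max\{1,\sqrt{k^3/d}\}$. ∎

**Proof of Theorem 3, part 2.** Take $p$, $p'$ and $j$ from Lemma 5, and consider the two-signal group with $f_y(s)=p(y)$. Then $p(s)=p$. In any $k$-peer composite mechanism we have $u_s\in\mathcal P_k(p)$, so $\langle p,u_s\rangle=\langle p',u_s\rangle$.

A non-expert with signal $s$ could submit the expert report $p$, and an expert with posterior $p'$ could report $s$. Neither gains more than $\delta$ by doing so. Therefore
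$$T_j(p)-2\delta\le\langle p,u_s\rangle=\langle p',u_s\rangle\le T_j(p')+2\delta .$$
Thus $4\delta\ge T_j(p)-T_j(p')$, and Lemma 5 gives the bound. ∎
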